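# Constraint sampling in convex vector semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex vector semi-infinite problem with $n$ variables and $p$ objectives, scaled to $[0,1]$ on a known compact convex domain, is to be solved from independent samples of its constraints. With probability $1-\beta$, every returned point must violate at most a fraction $\varepsilon$ of the constraints, and every efficient value must be matched up to $\delta$. We determine how many samples the best method needs in the worst case. For $p\le n$ and small $\varepsilon,\delta,\beta$, the answer is
$$\varepsilon^{-1}\big(n+(p-1)\ln(1/\delta)+\ln(1/\beta)\big)$$
up to absolute constants. For affine constraints the middle term is replaced by its minimum with $n\ln(1/\varepsilon)$.

For fixed $n$ and $p$ we also find two exact leading constants. The coefficient of $\ln(1/\delta)$ is $(p-1)/2$ for convex constraints, when $2\le p\le n$ and $\varepsilon,\delta\to0$. The coefficient of $\ln(1/\varepsilon)$ is $\lfloor n/2\rfloor$ for affine constraints, when $n,p\ge2$, $\delta=0$ and $\varepsilon\to0$. Hence no method extends the scalar scenario guarantee to the exact efficient frontier, even for linear bicriteria problems satisfying the Slater condition.

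## 1 Introduction

The object of this paper is the problem
$$P(\mu):\quad \text{"min"}\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t. } x\in D,\ \ g_t(x)\le0,\ t\in\operatorname{supp}\mu. \tag{1}$$
Here $D\subset\mathbb R^n$ is non-empty, compact and convex, and the functions $f_i:\mathbb R^n\to\mathbb R$ are convex and scaled so that $f(D)\subset[0,1]^p$. The index $t$ ranges over a compact metric space $T$, and $g_t(x)$ is jointly continuous and convex in $x$. The *instance* $I=(D,f,g)$ is known. The Borel probability measure $\mu$ on $T$ is unknown, and is seen only through independent samples $t_1,\dots,t_N$.

For a fixed $\mu$, (1) is a convex vector semi-infinite optimization (SIO) problem of the kind studied by Goberna, Guerra-Vazquez and Todorov [15], with a bounded feasible set.

We write $y\leqq z$ for the componentwise order and $1_p$ for the vector of ones. The *violation* of $x$ is
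$$V_\mu(x):=\mu\{t\in T: g_t(x)>0\},$$
so the feasible set of $P(\mu)$ is $X_\mu=\{x\in D:V_\mu(x)=0\}$. The *Slater constraint qualification* (SCQ) holds if some $x\in D$ satisfies $g_t(x)<0$ for all $t\in T$.

A set $S\subset D$ is an *$(\varepsilon,\delta)$-solution* of $P(\mu)$ if

- $V_\mu(x)\le\varepsilon$ for every $x\in S$, and
- for every $\overline x\in X_\mu$ there is $x\in S$ with $f(x)\leqq f(\overline x)+\delta1_p$.

The first condition lets a decision maker choose any point of $S$ after seeing the data. The second says that no efficient trade-off has been lost, up to $\delta$.

A *rule* is any map from samples to subsets of $D$, and it *succeeds* when it returns an $(\varepsilon,\delta)$-solution. The *sample size* of $I$ is the least $N$ for which some rule succeeds with probability at least $1-\beta$, whatever $\mu$ is. We denote by $N_{\rm conv}$ the supremum of the sample sizes of all instances with $n$ variables and $p$ objectives, and by $N_{\rm aff}$ the supremum over those with affine $g_t$. Both depend on $n,p,\varepsilon,\delta,\beta$.

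The Karush-Kuhn-Tucker conditions suggest that these numbers should hardly depend on $p$. Under the constraint qualifications of [15] (see also [16]), each weakly efficient point is certified by at most $n$ constraints, for any number of objectives. This follows from [15, Theorem 27] and Carathéodory's theorem. For $p=1$, the reduction to $n$ constraints underlies the scenario approach of Calafiore and Campi [9], and the theorem of Campi and Garatti [10] gives a sample size of order $(n+\ln(1/\beta))/\varepsilon$, even with $\delta=0$.

We show that the efficient set as a whole behaves differently.

- For $p\le n$, $\varepsilon\le1/64$ and $\delta,\beta\le1/4$, Theorem 9 gives $N_{\rm conv}$ and $N_{\rm aff}$ up to absolute constants in all five parameters.
- Theorems 11 and 12 give leading constants for fixed $n$ and $p$. For two objectives and $n\ge2$, as $\varepsilon,\delta\to0$ and uniformly in $\beta\le1/2$,
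$$N_{\rm aff}\sim\frac1\varepsilon\left(\min\left\{\Big\lfloor\frac n2\Big\rfloor\ln\frac1\varepsilon,\ \frac12\ln\frac1\delta\right\}+\ln\frac1\beta\right).$$
- Theorem 13 treats an arbitrary convex system, with $\delta=0$ and constant confidence. Two objectives, carried by two additional variables, can be as demanding as making every point of the sampled feasible set almost feasible. This holds up to constant factors in $N$ and $\varepsilon$, and a term of order $1/\varepsilon$.

The lower bounds hold for all rules. Those of Theorems 9, 11 and 12 are attained under SCQ, the strongest qualification in [15].

The closest earlier results are upper bounds for particular sets. De Farias and Van Roy [12] bound the violation on the whole sampled feasible set of an affine system by Vapnik-Chervonenkis theory [6]. Pantazis, Fele and Margellos [21] give a posteriori bounds for that set, and Grammatico et al. [17] treat convex hulls of several scenario solutions. The multi-criteria scenario theory of [14] concerns several risks of one decision, while [23] concerns sampled objectives.

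Logarithmic lower bounds are known for random polygons [4] and for restricted classes of learners [2], [7]. In classification, however, an unrestricted learner avoids the logarithm [18]. We know of no earlier lower bounds of this kind for (1). The upper bounds in Theorem 9 only combine known tools. Our contributions are the lower bounds, the rule of Proposition 4, and the exact constants.

Section 2 collects the counting tools. Section 3 analyzes three rules, and Section 4 constructs the hard instances. Section 5 proves the main theorems and applies them to robust linear vector optimization.

## 2 Preliminaries

We put $[m]:=\{1,\dots,m\}$ and $\ln(1/0):=+\infty$. Given a sample and $J\subset[N]$, let
$$X_J:=\{x\in D:g_{t_j}(x)\le0,\ j\in J\}.$$
Almost surely $X_\mu\subset X_{[N]}$.

Both $N_{\rm conv}$ and $N_{\rm aff}$ are non-increasing in $\delta$. They are non-decreasing in $n$ and $p$, since one can add unused variables and repeat objectives.

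For an arbitrary rule, the probability of success means inner probability. No measurability difficulty arises below. The lower bounds use finitely supported measures, the minimizers in Lemma 1 are measurable functions of the sample [22, Chapter 14], and $V_\mu$ is lower semicontinuous.

Let $N_{\rm all}(g;\varepsilon,\beta)$ be the least $N$ such that, for every $\mu$, with probability at least $1-\beta$ all the points of $\mathbb R^n$ satisfying the sampled constraints have violation at most $\varepsilon$. The rule $S=X_{[N]}$ shows that $N_{\rm all}$ bounds the sample size for all $D$, $f$ and $\delta\ge0$. For affine systems, [12, Theorem 2.1] gives
$$N_{\rm all}(g;\varepsilon,\beta)\le\left\lceil\frac4\varepsilon\Big(n\ln\frac{12}\varepsilon+\ln\frac2\beta\Big)\right\rceil. \tag{2}$$

The first lemma combines the Helly argument of [9] with the block argument of [7].

**Lemma 1** *Let $D_1,\dots,D_q\subset D$ be closed convex sets, and let $F_1,\dots,F_q:\mathbb R^n\to\mathbb R$ be convex. Denote by $x_l(J)$ the minimizer of least norm of $F_l$ on $D_l\cap X_J$, when this set is non-empty. Let $r\ge nq$ be an integer. The probability that all the $x_l([N])$ exist and that some point of their convex hull has violation greater than $\varepsilon$ is at most*
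$$\binom r{nq}(1-\varepsilon)^{N-nq\lceil N/r\rceil}.$$

**Proof:** Suppose that $\overline x=x_l([N])$ exists. The set
$$L:=\{x\in D_l:\ F_l(x)<F_l(\overline x),\ \text{ or } F_l(x)=F_l(\overline x)\text{ and }\|x\|<\|\overline x\|\}$$
is convex and misses $X_{[N]}$, while the sampled constraints have the common solution $\overline x$. By Helly's theorem, $L$ misses $X_B$ for some $B\subset[N]$ with $|B|\le n$. Hence $x_l(J)=\overline x$ whenever $B\subset J\subset[N]$.

Split $[N]$ into $r$ fixed blocks of size at most $\lceil N/r\rceil$. If the event in the statement occurs, some union $J$ of $nq$ blocks satisfies $x_l(J)=x_l([N])$ for all $l$. By the convexity of the $g_t$, the set $\{t:\max_l g_t(x_l(J))>0\}$ then has measure greater than $\varepsilon$. Moreover, it contains no $t_j$ with $j\notin J$.

For a fixed $J$, conditioning on $(t_j)_{j\in J}$ bounds the probability of these two facts by $(1-\varepsilon)^{N-|J|}$. It remains to sum over $J$. $\square$

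We use the following theorem of Clarkson and Shor ([11]; see also [20, Section 11.1]). Among $m$ points in general position in $\mathbb R^n$, the number of subsets of at most $j$ points cut off by open half-spaces is $O\big(m^{\lfloor n/2\rfloor}(j+1)^{\lceil n/2\rceil}\big)$, with a constant depending only on $n$.

**Lemma 2** *Let $g_1,\dots,g_m$ be affine functions on $\mathbb R^n$. At most $C_nm^{\lfloor n/2\rfloor}(j+1)^{2n}$ of the sets $\{i:g_i(x)>0\}$, $x\in\mathbb R^n$, have $j$ or fewer elements, where $C_n$ depends only on $n$.*

**Proof:** Choose a witness $x$ for each such set, and let $x^0$ be one of the witnesses. Subtract a small positive constant from all the $g_i$. This preserves the sets and ensures that no $g_i$ vanishes at a witness.

At most $j$ functions are positive at $x^0$, and they have at most $(j+1)^n$ sign patterns at the witnesses. Each remaining function is a positive multiple of $q_i^\top(x-x^0)-1$ for some $q_i\in\mathbb R^n$. A small perturbation puts the $q_i$ in general position without changing any sign at a witness. The theorem of Clarkson and Shor bounds the number of patterns of these functions. Multiplying the two bounds gives the result. $\square$

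## 3 Sampling rules

The simplest rule solves one scalar problem for each point of a grid.

**Proposition 3** *Let $\delta>0$. For every instance there is a rule which fails with probability at most*
$$\lceil1/\delta\rceil^{p-1}\,4^n\,(1-\varepsilon)^{N/2-n}.$$
*If $p=1$, the same holds for $\delta=0$, without the first factor.*

**Proof:** For each $z\in\{\delta,2\delta,\dots,\lceil1/\delta\rceil\delta\}^{p-1}$, return the minimizer of least norm of $f_p$ on $\{x\in X_{[N]}:f_i(x)\le z_i,\ i<p\}$, if there is one.

Given $\overline x\in X_{[N]}$, choose $z$ with $f_i(\overline x)\le z_i\le f_i(\overline x)+\delta$ for $i<p$. The corresponding point $x$ satisfies $f(x)\leqq f(\overline x)+\delta1_p$. To bound the violations, apply Lemma 1 with $q=1$ and $r=2n$ to each $z$. $\square$

The next rule halves the exponent of $1/\delta$. Its scale $\sqrt\delta$ comes from the approximation of convex bodies by polytopes [8], [13]. The additional requirement here is that the groups of points to be interpolated must be fixed before the sample is seen.

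**Proposition 4** *Let $\delta>0$, $d:=p-1\ge1$, $m:=\lceil2\sqrt{d/\delta}\rceil$ and $h:=2^dn$. For every instance there is a rule which, for every integer $r\ge h$, fails with probability at most*
$$m^d\binom rh(1-\varepsilon)^{N-h\lceil N/r\rceil}.$$

**Proof:** If $X_{[N]}=\emptyset$, return the empty set. Otherwise, consider the jointly convex function
$$\Phi(x,z):=\max\{f_1(x)-z_1,\dots,f_d(x)-z_d,\ f_p(x)\},\qquad z\in\mathbb R^d.$$
Divide $[-2,2]^d$ into $m^d$ equal cubes. For each vertex $v$ of this grid, let $x_v$ be the minimizer of least norm on $X_{[N]}$ of the convex function
$$F_v(x):=\min_z\left\{\Phi(x,z)+\tfrac12\|z-v\|^2\right\}.$$
Let $z_v$ attain this minimum for $x=x_v$. Return the union $S$, over all the cubes, of the sets $\operatorname{conv}\{x_v: v\text{ a vertex of the cube}\}$.

Lemma 1 with $q=2^d$, applied to each cube, bounds the probability that $S$ contains a point of violation greater than $\varepsilon$. It remains to match every $\overline x\in X_{[N]}$ up to $\delta$.

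The function $\varphi(z):=\min_{x\in X_{[N]}}\Phi(x,z)$ is convex and $1$-Lipschitz in each coordinate. Since $(x_v,z_v)$ is a joint minimizer, we have
$$\Phi(x_v,z_v)=\varphi(z_v),\qquad \xi_v:=v-z_v\in\partial\varphi(z_v)\subset[-1,1]^d.$$
For $u\in[-2,2]^d$, let $\alpha_v(u)$ be the multilinear interpolation weights. They are continuous in $u$, and they express $u$ as a convex combination of the vertices of one cube.

Put $\overline z_i:=f_i(\overline x)-f_p(\overline x)\in[-1,1]$. By Brouwer's theorem, the map $u\mapsto\overline z+\sum_v\alpha_v(u)\xi_v$ has a fixed point $u\in[-2,2]^d$. With $\alpha_v:=\alpha_v(u)$, this says that $\sum_v\alpha_v(z_v-\overline z)=0$. Therefore
$$\begin{aligned}
\sum_v\alpha_v\varphi(z_v)-\varphi(\overline z)&\le\sum_v\alpha_v\,\xi_v^\top(z_v-\overline z)\\
&=\sum_v\alpha_v\left[(v-u)^\top(z_v-\overline z)-\|z_v-\overline z\|^2\right]\\
&\le\frac14\sum_v\alpha_v\|v-u\|^2\le\frac{4d}{m^2}\le\delta .
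\end{aligned}$$
The point $x:=\sum_v\alpha_vx_v$ belongs to $S$, and
$$\Phi(x,\overline z)\le\sum_v\alpha_v\varphi(z_v)\le\Phi(\overline x,\overline z)+\delta=f_p(\overline x)+\delta.$$
This is the inequality $f(x)\leqq f(\overline x)+\delta1_p$. $\square$

The third rule returns $X_{[N]}$, or just its efficient points. We analyze it by the long second sample of Komlós, Pach and Woeginger [19], together with Lemma 2.

**Proposition 5** *Let the $g_t$ be affine, and let $0<\gamma<1$. The probability that some point satisfying the sampled constraints has violation greater than $\varepsilon$ is at most*
$$C\,\varepsilon^{-\lfloor n/2\rfloor}e^{-(1-\gamma)\varepsilon N},$$
*where $C$ depends only on $n$ and $\gamma$.*

**Proof:** Choose an integer $r$ with $r\ln(1+1/r)>1-\gamma/2$, and draw $rN$ further constraints. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So a point as in the statement violates at least $j_0:=\lfloor\varepsilon rN\rfloor$ of the new constraints with probability at least $1/2$.

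Now fix the $m=(r+1)N$ constraints and order them at random. A given set of $j$ of them avoids the first $N$ positions with probability at most $(r/(r+1))^j$. By Lemma 2, the probability in the statement is at most
$$2C_nm^{\lfloor n/2\rfloor}\sum_{j\ge j_0}(j+1)^{2n}\Big(\frac r{r+1}\Big)^j\le C'N^{\lfloor n/2\rfloor}e^{-(1-\gamma/2)\varepsilon N},$$
with $C'$ depending only on $n$ and $\gamma$. Finally, $(\varepsilon N)^{\lfloor n/2\rfloor}e^{-\gamma\varepsilon N/2}$ is bounded in terms of $n$ and $\gamma$. $\square$

## 4 Hidden solutions

In our hard instances, the efficient frontier encodes a word $w\in[M]^K$, where $M\ge2$. A pair $(j,i)\in[K]\times[M]$ is called *live* for $w$ if $i\ne w_j$. Only the constraints of live pairs are imposed.

**Definition 6** *Let $g_{j,i}$, $(j,i)\in[K]\times[M]$, be affine functions, and let $0<\pi<1$.*

*(i) The single system consists of the $g_{j,i}$ and a non-empty finite set of auxiliary affine constraints. It requires $K(M-1)\pi\le1$. The measure $\mu_w$ gives mass $\pi$ to each live pair and divides the remaining mass equally among the auxiliary constraints. Unless stated otherwise, the only auxiliary constraint is $-1\le0$.*

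*(ii) The bundled system consists of the convex functions*
$$g_A:=\max\big(\{-1\}\cup\{g_{j,i}:(j,i)\in A\}\big),\qquad A\subset[K]\times[M].$$
*Under $\mu_w$, the set $A$ contains each live pair independently with probability $\pi$, and no other pair.*

If $g_{j,i}(x)>0$ for $l$ live pairs, then
$$V_{\mu_w}(x)\ge l\pi\ \text{ (single system)},\qquad V_{\mu_w}(x)\ge1-(1-\pi)^l\ \text{ (both systems)}. \tag{3}$$

The next lemma is a coupon collector estimate, in the spirit of [2] and [7].

**Lemma 7** *Let $w$ be uniformly distributed on $[M]^K$, and let the guess $\widehat w\in[M]^K$ be a function of $N$ samples from $\mu_w$. Put*
$$H:=|\{j:\widehat w_j=w_j\}|,\qquad \nu:=(M-1)(1-\pi)^N.$$
*(i) For both systems, $\mathbb EH\le2K/\nu$.*

*(ii) Suppose that the system is single or that $K=1$. If $\mathbb P(H=0)\le\beta\le1/2$, then*
$$(M-1)^K(1-K\pi)^N\le(2+8K)^K\beta.$$

**Proof:** Let $U_j$ be the set of those $i$ for which $(j,i)$ does not occur in the sample. The probability of the sample under $\mu_w$ is zero if $w\notin\prod_jU_j$, and it is the same for all $w\in\prod_jU_j$. So, given the sample, $w$ is uniform on this product.

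(i) It follows that $\mathbb P(\widehat w_j=w_j)\le\mathbb E(1/|U_j|)$. Given $w$, the number $|U_j|-1$ is a sum of $M-1$ indicators of mean $(1-\pi)^N$. Their covariances are non-positive, because $1-2\pi\le(1-\pi)^2$. Thus $|U_j|$ has mean $a:=1+\nu$ and variance at most $\nu$. For $u\ge1$,
$$\frac1u=\frac1a-\frac{u-a}{a^2}+\frac{(u-a)^2}{a^2u}\le\frac1a-\frac{u-a}{a^2}+\frac{(u-a)^2}{a^2}.$$
Hence $\mathbb E(1/|U_j|)\le2/a\le2/\nu$.

(ii) We have $\mathbb EH\ge1/2$, so (i) gives $\nu\le4K$. Let $Z:=\prod_j(|U_j|-1)$. It counts the words in $\prod_jU_j$ that differ from $w$ in every position, so
$$\mathbb EZ=(M-1)^K(1-K\pi)^N.$$
Take two words that differ from $w$ everywhere and from each other in $l$ positions. One sample avoids all their pairs with probability at most $(1-K\pi)(1-\pi)^l$. Summing over the two words gives $\mathbb EZ^2\le(1+\nu)^K\,\mathbb EZ$.

Given a sample with $Z\ge1$, the event $H=0$ has probability at least $2^{-K}$. By the Cauchy-Schwarz inequality,
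$$\beta\ge2^{-K}\,\mathbb P(Z\ge1)\ge2^{-K}\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{\mathbb EZ}{(2+8K)^K}.\qquad\square$$

We now place all $M^K$ words on an efficient frontier, using $2K$ variables and $2KM$ inequalities. Polytopes with so many vertices in a planar projection were found by Amenta and Ziegler [1], and Bach et al. [3] placed the vertices on a parabola. The recursion below is also related to the folding in [5]. We give a direct construction because we need the quantitative property (ii).

**Lemma 8** *Let $d,k\ge1$ and $M\ge2$, and put $K:=dk$ and $b:=6M$. There exist an affine map $f:[0,1]^{2K}\to[0,1]^{d+1}$, a polytope $Q$ cut out of $[0,1]^{2K}$ by $2KM$ affine inequalities, affine functions $g_{j,i}$, and points $x^w\in Q$, $w\in[M]^K$, with the following properties:*

*(i) $g_{j,i}(x^w)<0$ whenever $i\ne w_j$.*

*(ii) If $x\in Q$ and $f(x)\leqq f(x^w)+\delta1_{d+1}$, then $g_{j,w_j}(x)>0$ for all but at most $15d\delta b^{2k}$ values of $j$.*

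*(iii) Some point of the cube strictly satisfies the $2KM$ inequalities and all the inequalities $g_{j,i}\le0$.*

**Proof:** We first build one block, with variables $s_1,y_1,\dots,s_k,y_k$. For $a\in\mathbb R$, define the affine functions
$$E_j(a):=y_j-2as_j+a^2\quad(j\in[k]),\qquad E_{k+1}(a):=(a-\tfrac12)^2.$$
For $i\in[M]$ and $\iota\in\{0,1\}$, put $c_i:=2M+2(i-1)$ and
$$\rho_{j,i,\iota}:=b^2E_j\Big(\frac{c_i+\iota}b\Big)-E_{j+1}(\iota),\qquad g_{j,i}:=1-\rho_{j,i,0}-\rho_{j,i,1}.$$
The inequalities of the block are $\rho_{j,i,\iota}\ge0$.

Given $w\in[M]^k$, let $a_{k+1}:=1/2$ and $a_j:=(c_{w_j}+a_{j+1})/b$. All these numbers lie in $[1/3,2/3]$. Let $x^w$ be the point with $s_j=a_j$ and $y_j=a_j^2$. At this point $E_j(a)=(a_j-a)^2$. Hence, with the even integer $\Delta:=c_{w_j}-c_i$,
$$\rho_{j,i,\iota}(x^w)=\Delta\big(\Delta+2(a_{j+1}-\iota)\big).$$
This is $0$ if $i=w_j$, and at least $4/3$ otherwise. So $x^w$ satisfies the inequalities of the block, and (i) holds.

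At any point $x$, both $b^2E_j((c_i+a)/b)$ and $E_{j+1}(a)$ are monic quadratic polynomials in $a$. Their difference is therefore affine in $a$, and equals $(1-a)\rho_{j,i,0}+a\rho_{j,i,1}$. Take $i=w_j$ and $a=a_{j+1}$. Since $E_{k+1}(a_{k+1})=0$, telescoping gives the identity
$$E_1(a_1)=\sum_{j=1}^kb^{-2j}\left[(1-a_{j+1})\rho_{j,w_j,0}+a_{j+1}\rho_{j,w_j,1}\right]. \tag{4}$$
Where the inequalities of the block hold, every term in (4) is non-negative. If moreover $g_{j,w_j}(x)\le0$, the $j$-th term is at least $b^{-2k}/3$.

Now let $Q$ be the product of $d$ blocks, and split a word of length $K$ into $d$ words of length $k$. With a superscript for the block, define
$$f_l:=s_1^l\quad(l\in[d]),\qquad f_{d+1}:=\frac1{3d}\sum_{l=1}^d\big(y_1^l-2s_1^l+2\big).$$
These functions map the cube into $[0,1]$. The affine function $\sum_lE_1^l(a_1^l)$ vanishes at $x^w$, and it differs by a constant from
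$$3d\,f_{d+1}+\sum_{l=1}^d2(1-a_1^l)f_l .$$
So it is at most $5d\delta$ at a point $x$ as in (ii). Summing (4) over the blocks proves (ii).

For (iii), take all the $s_j^l$ equal to $0$ and all the $y_j^l$ equal to $1$. Then every $\rho_{j,i,\iota}$ is at least $b^2-2$. $\square$

Suppose that an instance contains points $x^w\in X_{\mu_w}$, one for each word. A rule then defines a *standard guess*: $\widehat w$ is the first word $v$ such that the returned set contains a point $x$ with $f(x)\leqq f(x^v)+\delta1_p$. We call such an $x$ a *witness*. If there is no such word, the guess is arbitrary. When the rule succeeds for $\mu_w$, a witness exists and its violation is at most $\varepsilon$.

## 5 Sample sizes

We write $\asymp$ for equality up to absolute positive constant factors. The term $(p-1)\ln(1/\delta)$ is read as $0$ when $p=1$.

**Theorem 9** *Let $1\le p\le n$, $0<\varepsilon\le1/64$, $0\le\delta\le1/4$ and $0<\beta\le1/4$. Then*
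$$N_{\rm conv}\asymp\frac1\varepsilon\left(n+(p-1)\ln\frac1\delta+\ln\frac1\beta\right),$$
$$N_{\rm aff}\asymp\frac1\varepsilon\left(n+\min\Big\{n\ln\frac1\varepsilon,\ (p-1)\ln\frac1\delta\Big\}+\ln\frac1\beta\right).$$
*The lower bounds hold already for instances with a polytope $D$, affine objectives and SCQ.*

**Proof:** The upper bounds follow from Proposition 3 and (2). For the lower bounds we treat the three terms separately. In each step, $N$ is the number of samples of a rule that succeeds with probability at least $1-\beta$ for every measure.

*The term $\ln(1/\beta)$.* Take $D=[0,1]$, $f(x)=1-x$, $g_0=-1$ and $g_1(x)=x-1/2$. Since $\mu$ may be concentrated at $0$, the rule must return some $x\ge3/4$ on the sample $(0,\dots,0)$. It then fails on that sample when $\mu\{1\}=2\varepsilon$. Hence $(1-2\varepsilon)^N\le\beta$, and $N\ge\ln(1/\beta)/(4\varepsilon)$.

For the other two terms we use Definition 6 with $\pi:=8\varepsilon/K$. Suppose that success of the rule always yields a guess with $H\ge K/2$. Lemma 7(i) then gives $3K/8\le2K/\nu$, so that $\nu<6$ and
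$$N\ge\frac K{16\varepsilon}\ln\frac{M-1}6. \tag{5}$$

*The term $n$.* By the first step we may assume $n\ge8$. Let $M:=8$ and $K:=\lfloor n/8\rfloor$. Use the single system with
$$D:=\Big\{(x_{j,i})\geqq0:\ \sum_ix_{j,i}\le1\ \text{for all } j\Big\},\qquad f(x):=1-\frac1K\sum_{j,i}x_{j,i},\qquad g_{j,i}(x):=x_{j,i}-\frac1{24}.$$
The vertex with all $x_{j,w_j}=1$ lies in $X_{\mu_w}$ and has value $0$. So a successful rule returns a point $x$ with $f(x)\le1/4$. Select one such point as a function of the returned set.

A row of $x$ with no entry above $1/24$ has sum at most $1/3$. Hence at least $5K/8$ rows have an entry above $1/24$. In these rows, let $\widehat w_j$ be the position of such an entry. By (3), at most $K/8$ of the resulting pairs are live. Thus $H\ge K/2$, and (5) gives the required bound.

*The middle term.* Let $p\ge2$. By monotonicity in $\delta$, it suffices to treat $\delta>0$. We may assume that $\delta$, and in the affine case also $\varepsilon$, is below a small absolute constant. Otherwise the middle term is $O(n)$, and the previous step applies. Put
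$$M:=\Big\lfloor\frac{\delta^{-1/4}}6\Big\rfloor\ \text{ (convex case)},\qquad M:=\Big\lfloor\min\Big\{\frac{\delta^{-1/4}}6,\frac1{8\varepsilon}\Big\}\Big\rfloor\ \text{ (affine case)},$$
$$d:=\min\{p-1,\lfloor n/2\rfloor\},\qquad k:=\Big\lfloor\min\Big\{\frac n{2d},\frac{\ln(1/\delta)}{4\ln(6M)}\Big\}\Big\rfloor\ge1.$$
Apply Lemma 8 and take $D:=Q$. This uses at most $n$ variables and at most $p$ objectives. Use the bundled system in the convex case and the single system in the affine case.

We have $15d\delta b^{2k}\le15d\sqrt\delta\le K/4$. So, on success, a witness of the standard guess violates at least $3K/4$ of the constraints $g_{j,\widehat w_j}$. Since $1-(1-\pi)^{K/4}\ge1-e^{-2\varepsilon}>\varepsilon$, (3) shows that fewer than $K/4$ of these pairs are live. Thus $H\ge K/2$, and (5) holds.

As $M$ is large, (5) bounds $\varepsilon N$ from below by an absolute multiple of
$$K\ln(6M)\ge\min\Big\{\frac n4\ln(6M),\ \frac d8\ln\frac1\delta\Big\}.$$
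The conclusion follows from the choice of $M$ and the inequalities $n\ge p-1$ and $d\ge(p-1)/2$. SCQ holds at the origin in the first two steps, and by Lemma 8(iii) in the third. $\square$

The restriction $p\le n$ cannot simply be removed.

**Example 10** Let $n=1$. The set $X_{[N]}$, if non-empty, is the convex hull of the minimizers of $x$ and $-x$. Lemma 1 with $q=2$ and $r=4$ gives $N_{\rm conv}=O(\ln(1/\beta)/\varepsilon)$ for all $p$ and all $\delta\ge0$.

We turn to the leading constants. For convex constraints, the rule of Proposition 4 is asymptotically optimal.

**Theorem 11** *Fix $2\le p\le n$. As $\delta\downarrow0$, uniformly in $\varepsilon,\beta\in\,]0,1/2]$,*
$$N_{\rm conv}=(1+o(1))\,\frac{\frac{p-1}2\ln\frac1\delta+\ln\frac1\beta}{|\ln(1-\varepsilon)|}.$$
*The lower bound holds already for $D=[0,1]^n$, $f(x)=(x_1,\dots,x_p)$ and SCQ.*

**Proof:** Put $d:=p-1$. For fixed $r>h$, the bound in Proposition 4 is $O\big(\delta^{-d/2}(1-\varepsilon)^{(1-h/r)N}\big)$. Since $r$ can be arbitrarily large, this proves the upper bound. The assumption $p\le n$ is not needed for this part.

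For the lower bound we may take $n=p$. Let $L:=\lfloor(4d\delta)^{-1/2}\rfloor$, $K:=1$ and $M:=L^d$, and identify $[M]$ with the grid $\{1/L,2/L,\dots,1\}^d$. For $a$ in this grid, put
$$q(a):=\frac1d\sum_{l=1}^d(1-a_l)^2,\qquad x^a:=(a,q(a)),$$
$$g_{1,a}(x):=\frac1{dL^2}-\big(x_p-q(a)\big)-\frac2d\sum_{l=1}^d(1-a_l)(x_l-a_l).$$
Use the bundled system with $\pi>\varepsilon$. The point $1_p$ is a Slater point when $L\ge2$.

For $a'\ne a$ we have $g_{1,a}(x^{a'})=(L^{-2}-\|a-a'\|^2)/d\le0$, so $x^w\in X_{\mu_w}$. If $x\leqq x^a+\delta1_p$, then $g_{1,a}(x)\ge4\delta-3\delta>0$. By (3), the standard guess is therefore correct whenever the rule succeeds.

The instance does not depend on $\pi$. Applying Lemma 7(ii) and letting $\pi\downarrow\varepsilon$, we obtain $(M-1)(1-\varepsilon)^N\le10\beta$. Since $\ln M=\frac d2\ln(1/\delta)+O(1)$, this is the lower bound. $\square$

For affine constraints the two logarithms compete.

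**Theorem 12** *Fix $n,p\ge2$. Put $\kappa:=\lfloor n/2\rfloor$ and*
$$\Lambda:=\min\Big\{\kappa\ln\frac1\varepsilon,\ \frac{p-1}2\ln\frac1\delta\Big\},\qquad \Lambda':=\max_{1\le d\le\min\{p-1,\kappa\}}d\,\min\Big\{\Big\lfloor\frac\kappa d\Big\rfloor\ln\frac1\varepsilon,\ \frac12\ln\frac1\delta\Big\}.$$
*As $\varepsilon\to0$ and $\delta\to0$, with $\delta=0$ allowed, and uniformly in $\beta\in\,]0,1/2]$,*
$$(1-o(1))\Big(\Lambda'+\ln\frac1\beta\Big)\le\varepsilon N_{\rm aff}\le(1+o(1))\Big(\Lambda+\ln\frac1\beta\Big).$$
*The lower bound holds already for $D=[0,1]^n$, affine objectives and SCQ. Moreover, $\Lambda'=\Lambda$ if $p-1$ divides $\kappa$ (in particular, if $p=2$), and also if $\delta=0$. In the latter case,*
$$N_{\rm aff}=\frac{1+o(1)}\varepsilon\Big(\Big\lfloor\frac n2\Big\rfloor\ln\frac1\varepsilon+\ln\frac1\beta\Big). \tag{6}$$

**Proof:** The upper bound follows from Proposition 5 and the first paragraph of the previous proof.

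For the lower bound, fix $d$ as in the definition of $\Lambda'$. Put $k:=\lfloor\kappa/d\rfloor$, $K:=dk$ and
$$M:=\Big\lfloor\min\Big\{\frac1{6K\varepsilon},\ \frac16(16d\delta)^{-1/(2k)}\Big\}\Big\rfloor,$$
where the second entry is $+\infty$ if $\delta=0$. Then $M\to\infty$ and $15d\delta(6M)^{2k}<1$.

Apply Lemma 8 and take $D:=[0,1]^{2K}$. Use the single system, with the $2KM$ inequalities of $Q$ as auxiliary constraints and with $\varepsilon/K<\pi\le2\varepsilon/K$. By Lemma 8, SCQ holds and $x^w\in X_{\mu_w}$.

The live pairs have total mass at most $2\varepsilon M\le1/3$. So each auxiliary constraint has mass at least $1/(3KM)\ge2\varepsilon$, and every point returned by a successful rule lies in $Q$.

On success, Lemma 8(ii) shows that a witness of the standard guess violates all $K$ constraints $g_{j,\widehat w_j}$. Since $K\pi>\varepsilon$, these pairs cannot all be live. Hence $H\ge1$. Applying Lemma 7(ii) and letting $\pi\downarrow\varepsilon/K$, we obtain
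$$N\,|\ln(1-\varepsilon)|\ge K\ln(M-1)+\ln\frac1\beta-K\ln(2+8K).$$
The lower bound follows, because
$$K\ln(M-1)=d\,\min\Big\{k\ln\frac1\varepsilon,\ \frac12\ln\frac1\delta\Big\}+O(1).$$
Finally, $\Lambda'\le\Lambda$ always. Equality is attained at $d=p-1$ if $p-1$ divides $\kappa$, and at $d=1$ if $\delta=0$. $\square$

Theorem 12 does not determine the leading constant for $p\ge3$ in the ranges where $\Lambda'<\Lambda$.

By (6), two objectives already need asymptotically as many samples as the whole feasible set of an affine system. The next theorem shows that, up to constants, this happens for every convex system.

Given a system $g$ in the variable $u\in\mathbb R^n$, consider the instances with
$$x=(u,y)\in\mathbb R^n\times\mathbb R^2,\qquad f(x)=y,\qquad \text{constraints } g_t(u)\le0,$$
and with a polytope $D\subset\mathbb R^n\times[0,1]^2$. Let $N_2(g;\varepsilon,\beta)$ be the supremum of their sample sizes for $\delta=0$.

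**Theorem 13** *For every continuous convex system $g$, every $0<\varepsilon<1/4$ and every $0<\beta\le1/4$,*
$$N_2(g;\varepsilon,\beta)\le N_{\rm all}(g;\varepsilon,\beta)\qquad\text{and}\qquad N_{\rm all}(g;4\varepsilon,\tfrac12)\le\max\Big\{2N_2(g;\varepsilon,\beta),\ \frac7\varepsilon\Big\}.$$

**Proof:** The first inequality was noted in Section 2. For the second, take an integer $N$ with $6/\varepsilon\le N<N_{\rm all}(g;4\varepsilon,1/2)$. It suffices to show that $N_2(g;\varepsilon,\beta)>N/2$.

There is a measure $\mu_0$ such that, with probability greater than $1/2$, some $u$ satisfies $N$ sampled constraints and has $V_{\mu_0}(u)>4\varepsilon$.

We may assume that $\mu_0$ has finite support. Indeed, let $\mu'$ be the empirical measure of $m$ draws from $\mu_0$. As $m\to\infty$, $N$ samples from $\mu'$ use distinct draws with probability tending to one, and they are then independent with law $\mu_0$. Given these samples and a point $u$ as above, the law of large numbers for the other draws gives $V_{\mu'}(u)>4\varepsilon$ with probability tending to one. So some realization of $\mu'$ can replace $\mu_0$.

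There are now finitely many possible samples. Choose one such point $u$ for each sample that admits one, and call the chosen points $u^1,\dots,u^M$. Take distinct $a_1,\dots,a_M\in[0,1]$, and put
$$x^i:=\big(u^i,\ a_i,\ (1-a_i)^2\big),\qquad D:=\operatorname{conv}\{x^1,\dots,x^M\}.$$
The function $2(1-a_i)y_1+y_2$ has $x^i$ as its unique minimizer on $D$. Hence $x\in D$ and $f(x)\leqq f(x^i)$ imply $x=x^i$.

Draw $\tau_1,\dots,\tau_N$ independently from $\mu_0$, and let $\mu$ be their empirical measure. Run any rule on at most $N/2$ samples from $\mu$, obtained by drawing labels uniformly from $[N]$. With probability greater than $1/2$, some $x^i$ belongs to $X_\mu$, and then a successful rule must return it.

Let $\widehat x$ be the first of $x^1,\dots,x^M$ in the returned set, if there is one. Condition on the labels and on the observed constraints. This fixes $\widehat x$, while at least $N/2$ of the $\tau_j$ remain independent with law $\mu_0$. The number of these that $\widehat x$ violates is binomial, with mean at least $2\varepsilon N$. Success requires this number to be at most $\varepsilon N$. By Chernoff's inequality, that has probability at most $e^{-\varepsilon N/4}<1/4$.

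The average probability of success is therefore less than $1/2+1/4$. So the rule fails with probability greater than $\beta$ for some $\mu$. $\square$

By [6], $N_{\rm all}$ is finite for all $\varepsilon$ and $\beta$ exactly when the sets $\{t:g_t(u)>0\}$, $u\in\mathbb R^n$, form a class of finite Vapnik-Chervonenkis dimension. With one objective, the number of variables alone bounds the sample size. Theorem 13 shows that, with two objectives and $\delta=0$, the Vapnik-Chervonenkis dimension takes over this role.

**Example 14** Consider the robust linear vector problem of [15] on a box $D$:
$$\text{"min"}\ \Big(\max_{c\in\mathcal U_1}c^\top x,\dots,\max_{c\in\mathcal U_p}c^\top x\Big)\quad\text{s.t. }x\in D,\ \ a^\top x\ge b,\ (a,b)\in\mathcal V.$$
Assume that the sets $\mathcal U_i$ are known and compact, and that the objectives have been rescaled to $[0,1]$. Assume also that $\mathcal V$ lies in a known compact set and is seen only through independent scenarios from a measure with support $\mathcal V$. Then:

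(i) For one weight vector fixed in advance, $O((n+\ln(1/\beta))/\varepsilon)$ scenarios suffice.

(ii) Let $n,p\ge2$ be fixed and let $\varepsilon\to0$. With the number of scenarios in (6), the efficient set of the sampled problem is an $(\varepsilon,0)$-solution with probability at least $1-\beta$. In the worst case no rule can use asymptotically fewer, even if $p=2$, the sets $\mathcal U_i$ are singletons, and SCQ holds.

(iii) If a tolerance $\delta>0$ is accepted, Proposition 3 shows that it suffices to take
$$N\ge2n+\frac2\varepsilon\Big(n\ln4+(p-1)\ln\Big\lceil\frac1\delta\Big\rceil+\ln\frac1\beta\Big).$$
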